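# The Optimal Fixed-Step Method for Smooth Nonconvex Minimization: An Exact Lower Bound for Every Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every $N$, the $N$-step fixed-step first-order method that minimizes the worst-case smallest squared gradient norm over $L$-smooth nonconvex functions with initial gap $\Delta$, in dimension at least $N+2$. Das Gupta, Van Parys, and Ryu treated this problem numerically for $N\le 25$. We prove that its value is $L\Delta/T_N$, where $T_N$ is given by an explicit scalar control problem and lies within $10^{-3}$ of $N/c_\star+1/2$, with $c_\star=1.29840\ldots$. The optimal method is unique and has Nesterov's momentum form. In particular, the conjectured optimal constant $3\sqrt3/4=1.29903\ldots$ can be improved, and $c_\star$ is the limit for fixed-step methods. The main step is an exact lower bound that allows arbitrary real, time-varying stepsizes. It combines a resisting oracle with Brouwer's fixed-point theorem.

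## 1 Introduction

Performance estimation turns the design of a first-order method into an optimization problem. For several convex function classes, the resulting methods are now known to be exactly optimal. Das Gupta, Van Parys, and Ryu [3, §6.2] carried the design problem over to smooth nonconvex functions. Their branch-and-bound computations, which take days for $N=25$, produce methods that have a momentum form and slightly outperform gradient descent with stepsize $2/(\sqrt3L)$. They conjectured that the latter method has the optimal leading constant.

However, a computation covers one horizon at a time. A lower bound for all horizons must handle methods that take very long steps, move backwards, or spend iterates probing the function. Such iterates cannot be ruled out in advance, since only the best iterate is scored.

**Contribution.** We solve the design problem of [3, §6.2] for every $N$ (Theorem 1). We give its value, prove that exactly one fixed-step method attains it, and show that this method has the observed momentum form. This refutes the conjectured optimality of $3\sqrt3/4$. It also shows that no fixed-step method improves that constant by as much as $0.05\%$. The lower bound concerns fixed-step methods in dimension at least $N+2$, and we make no claim about adaptive methods.

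### 1.1 Prior work

Performance estimation is due to Drori and Teboulle [7]. The interpolation conditions for smooth nonconvex functions appear in Taylor, Hendrickx, and Glineur [13] and Drori and Shamir [5]. Abbaszadehpeivasti, de Klerk, and Zamani [1] proved the guarantee $6\sqrt3L\Delta/(8N+3\sqrt3)$ for gradient descent. Rotaru, Glineur, and Patrinos [12] found the exact rate of gradient descent for every constant stepsize in $(0,2/L)$. Carmon, Duchi, Hinder, and Sidford [2] showed that the order $L\Delta/N$ is optimal, without determining the constant.

The exact lower bounds closest to ours concern convex functions. Drori [4] and Drori and Taylor [6] construct hard functions. Grimmer, Jo, and Park [8] prove optimality and uniqueness among fixed-step methods in three smooth convex setups by factoring the dual multipliers. We know of no earlier exact lower bound for the nonconvex design problem.

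Our upper bound averages minorants in the manner of Nesterov's estimate sequences [10], and the momentum form comes from the observation in [3]. Our lower bound uses the resisting-oracle idea of Nemirovsky and Yudin [9], together with piecewise quadratic univariate functions similar to those in [1].

### 1.2 Organization

In §2, we describe the setup. In §3, we state the main theorem and analyze the optimal method. In §4, we prove the lower bound and uniqueness. Two technical verifications are given in the appendix. No proof relies on a numerical solver.

## 2 Background and problem setup

Write $[a:b]=\{a,\dots,b\}$ and $r_+=\max\{r,0\}$. Write $\Pi_C$ for the projection onto a closed convex set $C$.

**Function class.** We consider functions $f\colon\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient that attain their minimum $f_\star$.

**Fixed-step first-order method.** An $N$-step fixed-step first-order method (FSFOM) has the form
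$$x_j=x_{j-1}-\frac1L\sum_{i=0}^{j-1}h_{j,i}\nabla f(x_i),\qquad j\in[1:N],$$
with arbitrary predetermined $h_{j,i}\in\mathbb R$. Write $\mathcal M_N$ for the set of these methods.

**Worst-case performance.** For $M\in\mathcal M_N$ and $\Delta>0$, let
$$\mathcal R(M)=\sup\Big\{\min_{j\in[0:N]}\|\nabla f(x_j)\|^2 \;:\; f(x_0)-f_\star\le\Delta\Big\}.$$
This quantity is the same in all dimensions $d\ge N+2$ [3, §6.2]. We assume $d\ge N+2$, so we may construct examples in any dimension. By scaling, we take $L=1$ in all proofs.

## 3 Optimal method for reducing the gradient

### 3.1 Main result

Let $I=[2,7/3]$ and $J=[8/9,1]$. Define
$$a(t)=\frac{t+1}4,\qquad b(t)=\frac{t^2}{4(t-1)}=1+\frac{(t-2)^2}{4(t-1)},$$
$$G(p,t)=a(t)\big(1-p(t-2)^2\big),\qquad P(p,t)=b(t)\big(1-p(t-2)^2\big).$$
Note that $P$ maps $J\times I$ into $(8/9,1]$. For $t\in I^N$, set $p_0=1$ and $p_j=P(p_{j-1},t_j)$, and let
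$$T(t)=\frac12+\sum_{j=1}^NG(p_{j-1},t_j),\qquad T_N=\max_{t\in I^N}T(t).$$

With $t_0=2$ and $y_{-1}=x_0$, let $M(t)\in\mathcal M_N$ be the method
$$y_j=x_j-\frac1L\nabla f(x_j),\qquad x_j=y_{j-1}+\zeta_j(y_{j-1}-y_{j-2}),\qquad \zeta_j=\frac{(t_j-2)\,t_{j-1}}{2(t_{j-1}-1)}.\tag{1}$$

**Theorem 1.** *Let $N\ge1$ and $d\ge N+2$. Then*
$$\min_{M\in\mathcal M_N}\mathcal R(M)=\frac{L\Delta}{T_N}.$$
*The function $T$ has a unique maximizer $t$ on $I^N$, and $M(t)$ is the only optimal FSFOM. Moreover,*
$$\Big|T_N-\frac N{c_\star}-\frac12\Big|<10^{-3},\qquad c_\star=\min_{t>1}\Big\{\frac{t^2}{t^2-1}+(t-2)^2\Big\}=1.29840\ldots.\tag{2}$$

The minimum in (2) is attained at the root $t_\star\approx2.16058$ of $(t-2)(t^2-1)^2=t$. The corresponding momentum coefficient is approximately $0.14947$.

**Comparison with numerical results.** The choices $t=(2.15470)$, $(2.15758,2.15758)$, and $(2.15762,2.16050,2.15762)$ give $1/T(t)\approx0.78753$, $0.49020$, and $0.35585$. These agree with the values computed in [3].

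The inequality displayed in [3, Conjecture 1] is an upper bound and remains true. Theorem 1 refutes the assertion that its leading constant $3\sqrt3/4$ is optimal.

### 3.2 Potential function analysis

Given $t\in I^N$ and $\sigma_N\in[0,1/10]$, define backwards
$$\eta_j=a(t_j)-\sigma_jb(t_j),\qquad \sigma_{j-1}=(t_j-2)^2\eta_j,\qquad j\in[1:N].\tag{3}$$
On $I$, we have $3/4\le a\le5/6$ and $1\le b\le49/48$. Hence $\eta_j\in[3/5,5/6]$ and $\sigma_j\in[0,1/10]$. For every $p$,
$$G(p,t_j)-\sigma_jP(p,t_j)+\sigma_{j-1}p=\eta_j.\tag{4}$$

**Lemma 1.** *For every $t\in I^N$, we have $\mathcal R(M(t))\le L\Delta/T(t)$.*

*Proof.* Take $\sigma_N=0$ and $\eta_0=1/2-\sigma_0>0$. Summing (4) gives $\sum_{j=0}^N\eta_j=T(t)$.

Let $g_j=\nabla f(x_j)$ and $\phi_j=f(x_j)-\frac12\|g_j\|^2\ge f_\star$. Every $1$-smooth function satisfies [5, 13]
$$f(x_i)\ge f(x_j)+\langle g_j\mid x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2-\tfrac14\|y_i-y_j\|^2.$$
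Equivalently, $\phi_i\ge m_j(y_i)$, where
$$m_j(y)=\phi_j+\langle g_j\mid y-y_j\rangle-\tfrac14\|y-y_j\|^2.$$

Set $d_j=y_{j-1}-y_j$, $\gamma_j=(t_j-2)/(t_j-1)\in[0,1/4]$, and $\kappa_j=1-\gamma_j/2$. Then $g_0=d_0$ and, for $j\ge1$,
$$g_j=d_j-\zeta_jd_{j-1},\qquad \zeta_j=(t_j-2)\kappa_{j-1},\qquad \gamma_j\kappa_{j-1}=(1-\gamma_j)\zeta_j.$$
Define the averages $\bar m_0=m_0$ and $\bar m_j=\gamma_j\bar m_{j-1}+(1-\gamma_j)m_j$. By induction, $\nabla\bar m_j(y_j)=\kappa_jd_j$. With $U_0=0$, the following quantities are nonnegative:
$$\begin{aligned}
U_j&=\phi_j-\bar m_{j-1}(y_j)=\phi_j-\phi_{j-1}+\gamma_{j-1}U_{j-1}+\kappa_{j-1}\langle d_{j-1}\mid d_j\rangle+\tfrac14\|d_j\|^2,\\
U_j'&=\phi_{j-1}-m_j(y_{j-1})=\phi_{j-1}-\phi_j+\zeta_j\langle d_{j-1}\mid d_j\rangle-\tfrac34\|d_j\|^2.
\end{aligned}$$

Let $\mu_j=(2\eta_j-1)\gamma_j\in[0,1/6]$. The definitions give
$$(1+\mu_j)\zeta_j+\mu_j\kappa_{j-1}=2\eta_j\zeta_j,\qquad \tfrac34+\tfrac{\mu_j}2-\eta_j=\sigma_j\kappa_j^2,\qquad \eta_j\zeta_j^2=\sigma_{j-1}\kappa_{j-1}^2.$$
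Therefore the potential $\psi_j=\phi_j+\sigma_j\kappa_j^2\|d_j\|^2$ satisfies
$$\psi_{j-1}-\psi_j-\eta_j\|g_j\|^2=(1+\mu_j)U_j'+\mu_j(U_j-\gamma_{j-1}U_{j-1}).$$

Sum over $j\in[1:N]$. With $\mu_{N+1}=0$, the coefficient of $U_j$ is $\gamma_j(2\eta_j-1-\mu_{j+1})\ge0$. Since $\psi_0=f(x_0)-\eta_0\|g_0\|^2$ and $\psi_N\ge f_\star$, we obtain $\sum_{j=0}^N\eta_j\|g_j\|^2\le\Delta$. ∎

### 3.3 Solving the scalar problem

**Lemma 2.** *The maximizer of $T$ on $I^N$ is unique, and (2) holds.*

*Proof.* Fix $\bar t\in I^N$, a trajectory $\bar p_j=P(\bar p_{j-1},\bar t_j)$ in $J$, and multipliers $\sigma_j$ satisfying (3) for $\bar t$. With $\theta_j=a-\sigma_jb$, let
$$F_j(p,t)=\big(1-p(t-2)^2\big)\theta_j(t)+\sigma_{j-1}p.$$
Along any trajectory $p_j=P(p_{j-1},t_j)$ in $J$,
$$S(p_0,t):=\sum_jF_j(p_{j-1},t_j)=\sum_jG(p_{j-1},t_j)+\sigma_0p_0-\sigma_Np_N.$$
By (4), $F_j(\cdot,\bar t_j)$ is constant. Hence $\partial S/\partial t_j$ at $(\bar p_0,\bar t)$ equals $\partial_tF_j(\bar p_{j-1},\bar t_j)$. Suppose these derivatives satisfy the first-order conditions for a maximum on $I^N$.

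On $I$, we have $3/5\le\theta_j\le5/6$, $0\le\theta_j'\le1/4$, and $\theta_j''\le0$. Thus $\partial_t^2F_j\le-1$, and $(t-2)^2\theta_j(t)$ is $(7/12)$-Lipschitz. With $r_j=p_j-\bar p_j$ and $s_j=t_j-\bar t_j$,
$$F_j(p_{j-1},t_j)-F_j(\bar p_{j-1},\bar t_j)\le-\tfrac12s_j^2+\tfrac7{12}|r_{j-1}s_j|\le\tfrac38r_{j-1}^2-\tfrac14s_j^2.$$
Since $|\partial_pP|\le1/8$ and $|\partial_tP|\le0.7$, convexity of the square gives $r_j^2\le r_{j-1}^2/8+0.56s_j^2$. The last display is therefore at most $\frac37(r_{j-1}^2-r_j^2)-0.01s_j^2$. Summing,
$$S(p_0,t)\le S(\bar p_0,\bar t)+\tfrac37(p_0-\bar p_0)^2-0.01\|t-\bar t\|^2.\tag{5}$$
Taking $\bar t$ to be a maximizer of $T$, with $\sigma_N=0$ and $p_0=\bar p_0=1$, proves uniqueness.

For (2), let $p(t)$ be the fixed point of $P(\cdot,t)$. Then
$$G(p(t),t)=\frac{a(t)}{1+b(t)(t-2)^2}=\Big(\frac{t^2}{t^2-1}+(t-2)^2\Big)^{-1}.$$
Take $\bar t_j=t_\star$, $\bar p_j=p(t_\star)$, and the constant solution $\sigma_j=\sigma$ of (3). The first-order conditions hold because $F_j(p(t),t)=G(p(t),t)$ is maximal at $t_\star$.

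Now $S(1,t)=T(t)-\frac12+\sigma(1-p_N)$, and $S(p_0,\bar t)=N/c_\star$ for every $p_0$. For the constant sequence $\bar t$, each of $\sigma$, $1-p(t_\star)$, and $1-p_N$ is at most $(t_\star-2)^2<0.03$. So (5) gives the upper estimate in (2), and evaluating $T(\bar t)$ gives the lower estimate. ∎

## 4 Exact lower bound

Fix an arbitrary $M\in\mathcal M_N$. We construct a $1$-smooth function with initial gap at most $T_N$ on which every iterate has gradient norm at least $1$. By scaling, this gives $\mathcal R(M)\ge L\Delta/T_N$.

The function is a descending valley that turns into a new coordinate whenever the method advances far enough. Each turn leaves a corner with a small gradient, which the method may revisit later. Rounding a corner raises its gradient but increases the gap. A fixed-point argument lets us round only corners that are revisited, and each revisit pays for one rounding.

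### 4.1 Two building blocks

For a nonempty compact convex set $C$, let
$$f_C(x)=\operatorname{dist}(x,C)^2-\tfrac12\|x\|^2.$$
Its gradient $x-2\Pi_C(x)$ is nonexpansive, so $f_C$ is $1$-smooth. Exchanging the two minimizations gives $\min f_C=-\max_{z\in C}\|z\|^2$.

The second block raises the gradient at a single iterate.

**Lemma 3.** *For $j\in[1:N]$ and $\omega\ge0$, there is a univariate $1$-smooth function, with a minimizer and initial gap at most $\omega^2$, whose derivative at the $j$-th iterate of $M$ is $-\omega$.*

*Proof.* Consider the functions with derivative $-(\omega-|x-s|)_+$, for $s\in\mathbb R$. Each decreases by $\omega^2$ in total. Starting from $0$, the iterate $x_j(s)$ is a bounded continuous function of $s$. Hence $x_j(s)=s$ for some $s$. ∎

### 4.2 Constructing the hard set

Let $\underline q=1/\sqrt3$ and $\bar\rho=0.55<\underline q$. Fix rounding parameters $\rho\in[0,\bar\rho]^N$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $E_j=\operatorname{span}\{e_0,\dots,e_j\}$. Start with
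$$x_0=z_0=\ell_0=e_0,\qquad g_0=-e_0,\qquad q_0=1,\qquad C_0=[\underline q,\infty)e_0.$$
At step $j$, the method computes $x_j\in E_{j-1}$ from $g_0,\dots,g_{j-1}$. Set
$$\xi_j=\langle x_j\mid\ell_{j-1}\rangle,\qquad W_j(\beta)=\int_0^\beta\max\{q_{j-1}\cos s,\ \rho_j\}\,ds.$$
We call the step *idle* if $\xi_j<q_{j-1}$.

**Turning angle.** If $\xi_j\le1$, set $\alpha_j=0$ and $q_j=\max\{q_{j-1},\xi_j\}$. If $\xi_j>1$, define
$$\Gamma(\beta)=\xi_j^2\cos^2\beta+\big(\xi_j\sin\beta-2W_j(\beta)\big)_+^2.$$
Let $\alpha_j$ be the smallest $\beta>0$ at which $\Gamma(\beta)=1$ or $\xi_j\cos\beta=\underline q$, and set $q_j=\xi_j\cos\alpha_j$. In all cases, $q_j\in[\underline q,1]$.

When $\xi_j>1$ and $\xi_j\cos\beta\ge\underline q$, we have $W_j'(\beta)<\xi_j\cos\beta$. Hence $w_j:=W_j(\alpha_j)$ satisfies
$$q_{j-1}\sin\alpha_j\le w_j\le\xi_j\sin\alpha_j,\qquad W_j'(\alpha_j)\le q_j.\tag{6}$$
These inequalities also hold when $\alpha_j=0$.

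On the same range of $\beta$, the function $\Gamma$ is strictly decreasing, because it equals either $\xi_j^2\cos^2\beta$ or $\xi_j^2-4W_j(\xi_j\sin\beta-W_j)$. For $1<\xi_j\le2q_{j-1}$, the rule gives $q_j=1$ and $\cos\alpha_j=1/\xi_j$. Thus $(\alpha_j,q_j)$ depends continuously on $(\xi_j,q_{j-1},\rho_j)$.

**Oracle response.** Define
$$\ell_j(\beta)=\cos\beta\,\ell_{j-1}+\sin\beta\,e_j,\qquad n_j(\beta)=\sin\beta\,\ell_{j-1}-\cos\beta\,e_j,$$
and write $\ell_j=\ell_j(\alpha_j)$ and $n_j=n_j(\alpha_j)$. Then $n_1,\dots,n_j,\ell_j$ is an orthonormal basis of $E_j$. Set
$$K_j=\{z:\langle z\mid n_j(\beta)\rangle\le W_j(\beta)\text{ for all }\beta\in[0,\alpha_j]\},$$
$$C_j=(C_{j-1}+\mathbb R_+\ell_j)\cap K_j,\qquad z_j=\Pi_{C_j}(x_j),\qquad g_j=x_j-2z_j.$$

The set $C_j$ is closed and convex, has $\ell_j$ as a recession direction, and lies in $\underline qe_0+\operatorname{cone}\{\ell_0,\dots,\ell_j\}$. All inner products $\langle\ell_i\mid\ell_k\rangle$ and $\langle\ell_i\mid n_k\rangle$ are nonnegative. If $\alpha_j=0$, then $C_j=C_{j-1}$.

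We use two sufficient conditions for $z\in K_j$:

- **(K1)** $\langle z\mid e_j\rangle\ge0$ and $\langle z\mid\ell_{j-1}\rangle\le q_{j-1}$.
- **(K2)** $\langle z\mid n_j\rangle\le w_j$ and $\langle z\mid\ell_j\rangle\ge q_j$.

Condition (K1) suffices because $W_j(\beta)\ge q_{j-1}\sin\beta$. For (K2), note that $W_j+W_j''\ge0$ almost everywhere. So $W_j(s)\cos(s-\beta)-W_j'(s)\sin(s-\beta)$ is nonincreasing in $s\in[\beta,\alpha_j]$. With (6), this gives
$$\langle z\mid n_j(\beta)\rangle\le w_j\cos(\alpha_j-\beta)-q_j\sin(\alpha_j-\beta)\le W_j(\beta).$$

Finally, let $B_j=\{z\in C_j:\langle z\mid\ell_j\rangle\le q_j\}$, and let $D_j$ be the orthogonal projection of $C_j$ onto $\ell_j^\perp$.

**Lemma 4.** *The construction has the following properties.*

1. *$D_j+\lambda\ell_j\subseteq C_j$ for every $\lambda\ge q_j$.*
2. *If step $j$ is not idle and $x_j=u+\xi_j\ell_{j-1}$, then*
$$z_j=\Pi_{D_{j-1}}(u)+w_jn_j+q_j\ell_j,$$
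$$\|g_j\|^2=\|u-2\Pi_{D_{j-1}}(u)\|^2+(\xi_j\sin\alpha_j-2w_j)^2+q_j^2.$$
*In particular, $\|g_j\|\ge q_j$, and $\|g_j\|\ge1$ if $\xi_j>1$.*
3. *The set $B_N$ is compact. The function $f=f_{B_N}$ satisfies $\nabla f(x_j)=g_j$ for all $j$, and $f(x_0)-f_\star\le\sum_jw_j^2+q_N^2-\frac12$.*

*Proof.* (1) This is clear for $j=0$ and is inherited when $\alpha_j=0$. Otherwise, write $z\in C_j$ as $z'+s\ell_j$ with $z'\in C_{j-1}$. By (6),
$$\langle z'\mid\ell_j\rangle=\cot\alpha_j\,\langle z\mid n_j\rangle\le w_j\cot\alpha_j\le q_j.$$
Replacing the $\ell_j$-coordinate of $z$ by $\lambda$ therefore gives a point of $C_{j-1}+\mathbb R_+\ell_j$. It lies in $K_j$ by (K2). In particular, $D_j$ is a translated slice of $C_j$ and is closed.

(2) We have $x_j=u+\xi_j\sin\alpha_j\,n_j+q_j\ell_j$. By (6), the stated point is the projection of $x_j$ onto the set $D_{j-1}+(-\infty,w_j]n_j+\mathbb R\ell_j$, which contains $C_j$. It remains to see that this point lies in $C_j$. For $\alpha_j=0$, use (1). For $\alpha_j>0$, write it as
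$$\Pi_{D_{j-1}}(u)+\frac{w_j}{\sin\alpha_j}\ell_{j-1}+(q_j-w_j\cot\alpha_j)\ell_j$$
and use (1), (6), and (K2). The formula for $\|g_j\|^2$ follows.

(3) We have $z_j\in B_j$. This follows from (2) for a non-idle step. For an idle step, (1) shows that a point of $C_j\setminus B_j$ can be moved closer to $x_j$ within $C_j$. Also, $B_{j-1}\subseteq B_j$ by (K1) and $q_{j-1}\cos\alpha_j\le q_j$. Hence $z_j\in B_N$.

Orthogonal projection onto $E_j$ maps $C_{j+1}$, and hence $C_N$, into $C_j$. Since $x_j\in E_j$, it follows that $\Pi_{B_N}(x_j)=z_j$. It also follows that every $z\in B_N$ has $\langle z\mid n_j\rangle\in[0,w_j]$ and $\langle z\mid\ell_N\rangle\in[0,q_N]$. Together with $f(x_0)=-1/2$, this bounds the gap. ∎

### 4.3 Anticipating the method through a fixed point

The quantities $x_j,z_j,g_j,\ell_j,q_j$ are continuous functions of $\rho$, as we verify in §6.1. Let $k(j)$ be the smallest $k\in[0:j+1]$ such that
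$$\langle z_j\mid\ell_i\rangle<q_i\quad\text{for all }i\in[k:j].$$
This index identifies the corner responsible for a small gradient.

**Lemma 5.** *On the open set of parameters $\rho$ where $\|g_j\|<\underline q$, the index $k(j)$ lies in $[1:j]$, is locally constant, and satisfies $\|g_j\|\ge\rho_{k(j)}$.*

*Proof.* If $v$ is a unit feasible direction of $C_j$ at $z_j$, then $\langle x_j-z_j\mid v\rangle\le0$. Therefore
$$\|g_j\|\ge\langle2z_j-x_j\mid v\rangle\ge\langle z_j\mid v\rangle.\tag{7}$$
Taking $v=\ell_j$ excludes $k(j)=j+1$.

For $i\in[k(j):j]$, write $z_j=z'+\sum_{m=i+1}^js_m\ell_m$ with $z'\in C_i$ and $s_m\ge0$. The partial sum ending at $m$ has inner product with $\ell_{m-1}$ at most $\langle z_j\mid\ell_{m-1}\rangle<q_{m-1}$. Applying (K1) successively, every feasible direction of $C_i$ at $z'$ is feasible for $C_j$ at $z_j$. In particular,
$$\|g_j\|\ge\langle z_j\mid\ell_i\rangle,\qquad i\in[k(j):j].\tag{8}$$
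Since $\langle z_j\mid\ell_0\rangle\ge\underline q$, this excludes $k(j)=0$.

Let $k=k(j)$. Minimality gives $\langle z_j\mid\ell_{k-1}\rangle\ge q_{k-1}>\|g_j\|$. For nearby parameters, the strict inequalities defining $k$ persist, so $k(j)\le k$. The inequality $\langle z_j\mid\ell_{k-1}\rangle>\|g_j\|$ also persists, so (8) gives $k(j)\ge k$.

Now take $i=k$ above. Let $\beta$ be the largest angle whose constraint in $K_k$ is active at $z'$, with $\beta=0$ if there is none. For $\beta'\in(\beta,\alpha_k]$, and also for $\beta'=\alpha_k$, the direction $\ell_k(\beta')$ is feasible for $C_k$ at $z'$. Indeed, it lies in $\operatorname{cone}\{\ell_{k-1},\ell_k\}$, it does not increase the constraints with angle at most $\beta'$, and the remaining constraints are uniformly inactive.

By (7) and a limit, $\|g_j\|\ge\langle z_j\mid\ell_k(\beta)\rangle$. This forces $\beta>0$. The function $s\mapsto\langle z'\mid n_k(s)\rangle-W_k(s)$ is maximal on $[0,\beta]$ at $\beta$, so its derivative there is nonnegative. Hence
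$$\|g_j\|\ge\langle z_j\mid\ell_k(\beta)\rangle\ge\langle z'\mid\ell_k(\beta)\rangle\ge W_k'(\beta)\ge\rho_k.\qquad∎$$

**Lemma 6.** *There is $\rho\in[0,\bar\rho]^N$ such that $\|g_j\|\ge\bar\rho$ for all $j$, and the number of indices $k$ with $\rho_k>0$ is at most the number of idle steps.*

*Proof.* For $k\in[1:N]$, let
$$\lambda_k(\rho)=\min\big(\{\underline q\}\cup\{\|g_j\|:\|g_j\|<\underline q,\ k(j)=k\}\big).$$
Local constancy of $k(j)$ makes $\lambda_k$ continuous. By Brouwer's theorem, there is $\rho$ with
$$\rho_k=\Pi_{[0,\bar\rho]}\big(\rho_k+\bar\rho-\lambda_k(\rho)\big),\qquad k\in[1:N].$$
If $\lambda_k<\bar\rho$, then $\rho_k=\bar\rho$, which contradicts Lemma 5. So every $\|g_j\|\ge\bar\rho$.

If $\rho_k>0$, then $\lambda_k=\bar\rho$. Thus some step $j$ has $k(j)=k$ and $\|g_j\|<\underline q$. This step is idle by Lemma 4(2), and distinct $k$ give distinct $j$. ∎

### 4.4 Bounding the initial gap

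Take the direct sum of $f_{B_N}$ with the functions of Lemma 3, using $\omega^2=(1-\|g_j\|^2)_+$ for each $j$. An FSFOM acts separately on the summands, so every iterate now has gradient norm at least $1$. With $p_j=q_j^2$, the initial gap is at most $\frac12+\sum_j\Delta_j$, where
$$\Delta_j=w_j^2+p_j-p_{j-1}+(1-\|g_j\|^2)_+.$$

**Value function.** Set $V_0=0$ on $J$, and define
$$V_n(p)=\max_{t\in I}\{G(p,t)+V_{n-1}(P(p,t))\},\qquad p\in J.$$
Then $T_N=\frac12+V_N(1)$. Summing (4) shows that $V_n$ is a maximum of affine functions with slopes in $[-1/10,0]$. Appending the step $t=1+2/\sqrt3$ shows that
$$V_n(p)\ge V_{n-1}(p)+\tau,\qquad \tau=\frac4{3\sqrt3}>0.7698.\tag{9}$$

Let $\chi(p)=(1-p)/6$ for $p\in[1/3,8/9)$, and let $\chi=0$ on $J$. Extend $V_n$ to $[1/3,8/9)$ by $V_n(p)=V_n(1)+\chi(p)$. Then (9) continues to hold, and
$$V_n(1)+\chi(p)\le V_n(p)\le V_n(1)+\frac{1-p}6.$$

Define the excess of step $j$ as
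$$X_j=\Delta_j+V_{N-j}(p_j)-V_{N-j+1}(p_{j-1}).$$
The initial gap is at most $T_N+\sum_jX_j$. Furthermore,
$$X_j\le Y_j-\tau,\qquad Y_j:=\Delta_j+\frac{1-p_j}6-\chi(p_{j-1}).\tag{10}$$
Call step $j$ *regular* if $\rho_j=0$, $p_{j-1}\in J$, and $t_j:=\xi_j/q_{j-1}\in I$.

**Lemma 7.** *The excess satisfies the following bounds.*

1. *An idle step with $\|g_j\|\ge\bar\rho$ has $X_j<-0.072$.*
2. *A non-idle step with $\rho_j=0$ has $X_j\le0$, strictly unless it is regular. A regular step has $p_j=P(p_{j-1},t_j)$ and $\Delta_j=G(p_{j-1},t_j)$.*
3. *Every non-idle step has $X_j<0.071$.*

*Proof.* (1) Here $p_j=p_{j-1}$ and $\Delta_j\le1-\bar\rho^2=0.6975$. Apply (9).

(2) Write $p=p_{j-1}$ and $t=t_j$. If $\xi_j\le1$, then $\Delta_j\le1-p$ and $p_j\ge p$. So $Y_j\le2/3$, whatever the value of $\rho_j$.

If $\xi_j>1$, then $w_j=q_{j-1}\sin\alpha_j$, and
$$\Delta_j=p_j(1-t^{-2}).\tag{11}$$
If $t<2$, then $p_j=1$ and $Y_j<3/4$. If $p_j=1/3$, then $Y_j\le4/9$. In the remaining case, $t\ge2$ and $\Gamma(\alpha_j)=1$. This equation gives $p_j=P(p,t)$, and (11) gives $\Delta_j=G(p,t)$. A regular step falls in this case, since $P(p,t)>8/9$, and it has $X_j\le0$ by the definition of $V_n$.

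For a non-regular step in this case, put $\varepsilon=t-2$. Since $1-p_j\le p\varepsilon^2$,
$$Y_j\le\frac{3+\varepsilon}4-p\varepsilon^2\Big(\frac7{12}+\frac\varepsilon4\Big)-\chi(p).$$
If $p\ge8/9$ and $\varepsilon\ge1/3$, the right side decreases in both variables and is at most $\frac56-\frac{16}{243}<0.768$. If $p<8/9$, it is at most $\frac34+\frac3{112p}-\frac{1-p}6$. This convex function is below $0.762$ at both $p=1/3$ and $p=8/9$. In each case, (10) gives $X_j<0$.

(3) In §6.2, we show that $Y_j\le0.84$ whenever $\xi_j>1$. Apply (10). ∎

Choose $\rho$ by Lemma 6. Each non-idle step with $\rho_j>0$ can be paired with a different idle step, and each pair has negative total excess. All remaining steps have nonpositive excess. The initial gap is therefore at most $T_N$. With Lemma 1, we have proved $\min_M\mathcal R(M)=L\Delta/T_N$.

### 4.5 Uniqueness and momentum form

Suppose $M$ is optimal. Then the gap above cannot be smaller than $T_N$. By Lemmas 6 and 7, there is no idle step, $\rho=0$, every step is regular, and $(t_1,\dots,t_N)$ maximizes $T$.

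We claim that $\|g_j\|=1$ for every $j$. Suppose instead that $\|g_j\|>1$. Repeat the construction with $\rho=0$, but increase $\alpha_j$ slightly and keep $q_j=\xi_j\cos\alpha_j$. Inequalities (6), the formulas of Lemma 4, and the continuity argument remain valid. Hence $\|g_j\|>1$, $p_j\in J$, and all later steps still have $\xi_i>1$.

If $p_j$ decreases by $\delta$, then $\Delta_j$ decreases by at least $3\delta/4$ by (11), while $V_{N-j}(p_j)$ increases by at most $\delta/10$. So $X_j<0$. All other excesses are nonpositive by Lemma 7(2), which contradicts optimality.

Lemma 4(2) now gives $u=2v$, where $v=\Pi_{D_{j-1}}(u)$. Define $\bar z_j=\sum_{i\le j}w_in_i+q_j\ell_j$. Then
$$\bar z_j-\bar z_{j-1}=q_j(1-1/t_j)\ell_j.\tag{12}$$
By induction and (K2), $\bar z_j\in C_j$. Thus $\bar v=\sum_{i<j}w_in_i$ lies in $D_{j-1}$, and the projection inequality gives $\langle v\mid\bar v-v\rangle\le0$. Each coordinate $\langle v\mid n_i\rangle$ lies in $(0,w_i]$, because $\langle e_0\mid n_i\rangle>0$. Hence $v=\bar v$ and $z_j=\bar z_j$.

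It follows that
$$y_j=x_j-g_j=2\bar z_j,\qquad x_j=y_{j-1}+(t_j-2)q_{j-1}\ell_{j-1}.$$
By (12), this is recursion (1). The gradients are linearly independent, since $g_j\in E_j$ and $\langle g_j\mid e_j\rangle\ne0$. So $M$ and $M(t)$ have the same stepsizes. Together with Lemma 2, this completes the proof of Theorem 1. ∎

## 5 Conclusion

For fixed-step methods in dimension at least $N+2$, the smooth nonconvex design problem of [3] reduces exactly to a scalar control problem with a unique solution. The momentum form observed numerically is forced by optimality, and the best leading constant is $c_\star=1.29840\ldots$.

The lower bound uses the continuous dependence of the iterates on the oracle responses, so it does not cover methods that branch on observed values. Finding the exact constant for all deterministic methods is a natural next step.

## 6 Appendix

### 6.1 Continuity of the construction

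If nonempty closed convex sets converge in the Painlevé–Kuratowski sense to a nonempty set, then the projections onto them converge [11, Chapter 4]. By induction, it suffices to show that $C_j$ varies continuously whenever $C_{j-1}$, $\ell_{j-1}$, $q_{j-1}$, $\alpha_j$, and $\rho_j$ do.

For $s\ge0$, define
$$A(s)=\inf_{0<\beta\le\alpha_j}\frac{W_j(\beta)+s\sin(\alpha_j-\beta)}{\sin\beta}\ \ge q_{j-1},$$
with $A(s)=q_{j-1}$ when $\alpha_j=0$. Then
$$C_j=\{z'+s\ell_j:\ z'\in C_{j-1},\ s\ge0,\ \langle z'\mid\ell_{j-1}\rangle\le A(s)\}.$$
The case $\alpha_j=0$ uses Lemma 4(1).

For $\beta\le1/4$, we have $W_j(\beta)=q_{j-1}\sin\beta$. Thus $A(s)=q_{j-1}$ if $\alpha_j\le1/4$, and otherwise the infimum can be restricted to $[1/4,\alpha_j]$. So $A$ is jointly continuous in $s$ and the parameters.

Consider a convergent sequence of parameters. Since $\langle z'\mid\ell_j\rangle\ge0$, a convergent sequence of points $z'+s\ell_j$ has bounded summands, and its limit lies in the limiting set. Conversely, a point of the limiting set with $\langle z'\mid\ell_{j-1}\rangle<A(s)$ can be approximated by approximating $z'$.

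Such points are dense, because $z'$ can be moved towards $\underline qe_0\in C_{j-1}$, which satisfies $\langle\underline qe_0\mid\ell_{j-1}\rangle<q_{j-1}$. This inequality holds since either $\ell_{j-1}=e_0$ and $q_{j-1}=1$, or $\langle e_0\mid\ell_{j-1}\rangle<1$.

### 6.2 Cost of rounding a corner

We show that $Y_j\le0.84$ when $\xi_j>1$. Write $p=p_{j-1}$, drop the index from $\xi_j,\alpha_j,w_j$, and set
$$v=\sqrt p\cos\alpha,\qquad m=p-w^2,\qquad \Lambda=1+\frac{2\bar\rho^2}{3p}\le1.605.$$
Then $\Delta_j=p_j-m$.

**A bound on $m$.** We first prove
$$m\ge v^2-\Lambda(\bar\rho-v)_+^2.\tag{13}$$
If $v\ge\bar\rho$, then $m=v^2$. Otherwise, replacing $\rho_j$ by $\bar\rho$ gives $w\le H(v)+\delta(v)$, where
$$H(v)=\sqrt{p-v^2},\qquad \delta(v)=\int_v^{\bar\rho}\frac{\bar\rho-s}{\sqrt{p-s^2}}\,ds.$$
On $[0,\bar\rho]$, we have $p-s^2\ge p(\bar\rho-s)/\bar\rho$. Hence $\delta/H\le2\bar\rho(\bar\rho-v)/(3p)$, and
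$$-\frac d{dv}\big[(H+\delta)^2-H^2\big]=2(\bar\rho-v)+\frac{2\bar\rho\,\delta}H\le2\Lambda(\bar\rho-v).$$
Integrating from $v$ to $\bar\rho$ proves (13).

**The case $p_j=1/3$.** By (13),
$$Y_j\le\tfrac49+\Lambda\bar\rho^2-\chi(p)\le0.747+\frac{0.062}p-\chi(p).$$
The right side is convex on $[1/3,8/9)$ and decreasing on $J$. At the endpoints, it is below $0.83$.

**The case $\Gamma(\alpha)=1$.** Let $o=(\xi\sin\alpha-2w)_+$ and $\nu=0.16-\chi(p)$. Then $p_j=1-o^2$, and the claim reads $m+\frac56o^2\ge\nu$. Suppose instead that $o^2<1.2(\nu-m)$.

Then $m<0.16$, so (13) gives $v<0.43$. Comparing the concave function $v^2-1.605(0.55-v)^2$ with a line at $v=0$ and $v=0.43$ gives
$$m\ge1.5v-0.486.$$
Also, $p(1-o^2)=v^2\xi^2$ and
$$\xi^2\le1-o^2+(2w+o)^2\le1+5w^2+4o^2.$$
Therefore $1\le o^2+v^2(1+5p-5m+4o^2)/p$. Substituting the bounds on $o^2$ and $m$,
$$1<Q:=1.2\nu+0.5832-1.8v+v^2\Big(5+\frac{5.7628+4.8\nu-14.7v}p\Big).$$

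Fix $v\in[0,0.43]$. On $J$, the expression $Q$ is nonincreasing in $p$. On $[1/3,8/9)$, the expression $p(Q-1)$ is a convex quadratic in $p$. Since $Q$ increases with $\nu$, we must have $Q>1$ at $(p,\nu)=(1/3,0.049)$ or at $(8/9,0.16)$. At these two points, $Q$ is at most
$$0.642-1.8v+23v^2-44.1v^3\qquad\text{and}\qquad0.776-1.8v+12.35v^2-16.5v^3,$$
respectively. On $v\ge0$, each cubic is maximized at the larger root of its derivative, namely $v\approx0.3028$ and $v\approx0.4104$. Both maxima are below $0.99$, a contradiction. ∎
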